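# Memory-Optimal Online Learning of the F-measure Threshold for Uncalibrated Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Online F-measure optimization learns a decision threshold in constant memory, provided that the thresholded score converges to the true posterior probability. We ask how much memory is needed when the score is arbitrary. The F-measure can then have many local maxima as a function of the threshold, and the known methods sort the scores or sketch their distribution. We settle the question up to polylogarithmic factors. In one pass over shuffled data with $P$ positive examples, the smallest gap to the best threshold that $S$ bits can guarantee is $\widetilde\Theta(1/\sqrt{SP})$. In particular, a constant number of machine words gives a gap of $\widetilde O(1/\sqrt P)$, for which quantile sketches use about $\sqrt P$ words. On i.i.d. data this is the optimal statistical rate, including its dependence on class imbalance. The main tool is a procedure that traces the precision–recall curve in sorted order while remembering only a constant number of bits per level of a search tree.

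## 1 Introduction

A standard way to optimize the F-measure is to learn a score and then threshold it. If the score is the posterior probability $\eta(\mathbf x)=\Pr(y=1\mid\mathbf x)$, the best threshold is half of the best F-measure [3]. Liu, Zhang, Zhou and Yang [1] showed that this threshold minimizes a strongly convex function. Their algorithm FOFO learns it at rate $\widetilde O(1/\sqrt n)$ with a few scalars of memory, assuming that the score converges uniformly to $\eta$.

That assumption fails for misspecified models and for margin-based scores. As noted in [1], the relation between threshold and F-measure then fails too, and the loss can be severe. Suppose that positives have frequency $\pi$ and score $0.9$, and that negatives have score $0.6$. The best F-measure is $1$. FOFO and its predecessor OFO [2] only produce thresholds in $[0,1/2]$, so they obtain $2\pi/(1+\pi)$.

Sorting repairs this for any score, but gives up the low memory cost. So **is a correct posterior what makes low-memory threshold learning possible?** We show that it is not, and that shuffling the data is enough. Our contributions are as follows.

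- We give a deterministic one-pass algorithm with $O(1)$ words of memory and $O(1)$ operations per example. For every score, its threshold is within $\widetilde O(1/\sqrt P)$ of the best F-measure on the data.
- We improve the gap to $\widetilde O(1/\sqrt{SP})$ with $S$ bits, and prove a lower bound of $\Omega(1/\sqrt{SP})$ for all one-pass algorithms.
- For i.i.d. data, we obtain a population gap of $\widetilde O(1/\sqrt{n\pi})$ with $O(1)$ words. Polylogarithmic memory removes the logarithmic factors.

Here $\widetilde O$ hides powers of $\log n$ and of the bit length $b$ of a score.

**Table 1:** One-pass methods for learning the threshold. Memory excludes the scoring model.

| Method | Needs score $\approx\eta$ | Data | Memory | Guarantee |
|---|---|---|---|---|
| OFO [2] | Yes | i.i.d. | $O(1)$ words | consistency |
| FOFO [1] | Yes | i.i.d. | $O(1)$ words | threshold error $\widetilde O(1/\sqrt n)$ |
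| Quantile sketch [9] | No | any order | $S$ bits | gap $\widetilde O(1/S)$ |
| This work | No | shuffled | $O(1)$ words | gap $\widetilde O(1/\sqrt P)$ |
| This work | No | shuffled | $S$ bits | gap $\widetilde\Theta(1/\sqrt{SP})$ |

## 2 Related Work

One line of work derives the threshold from the optimality condition for the posterior. Besides [1, 2], it includes an online method for general metrics [4] and a recent $\widetilde O(n^{-1/2})$ method for linear-fractional metrics [5]. Batch versions are analyzed in [6, 7]. The optimality condition does not identify the best threshold of an arbitrary score, and the bounds in [4, 6, 7] accordingly depend on the error of the posterior estimate. Tuning the threshold directly on a stored sample is studied in [8].

A second line summarizes the score distribution. Relative-error quantile sketches [9] for the two classes give an F-measure gap of $\epsilon$ in space $\widetilde O(1/\epsilon)$. For the threshold that minimizes classification error, space $\widetilde O(1/\epsilon)$ suffices [10], and $\Omega(1/\epsilon)$ bits are necessary in adversarial order [11].

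The closest technique is due to Lebeda and Tětek [12], who test equality to a known distribution in Kolmogorov distance using polylogarithmic space. We borrow their idea of estimating dyadic intervals one at a time, with sample sizes proportional to mass. Their test only needs to find one discrepant interval. Optimization must add up the estimates and compare distant thresholds, with no known reference distribution.

Other ingredients also have precedents. Successive windows of a shuffled stream serve as fresh samples in [13], and dyadic cells are searched in logarithmic space for Lipschitz bandits in [14]. Recovering a number from a residue and a nearby estimate is a form of coding with side information [15], used for distributed mean estimation in [16]. Our lower bound adapts Shamir's hide-and-seek argument [17] to a fixed, shuffled data set. Its scaling agrees with that of the needle problem [18].

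## 3 Preliminaries and Notations

The data set has $n$ examples with labels $y\in\{0,1\}$, of which $P\ge1$ are positive. Scores have finite precision, so we represent each by a *key* $\kappa\in\mathcal U=\{0,\dots,2^b-2\}$, with smaller keys for higher scores. Ties are allowed. A threshold $\theta\in\{0,\dots,2^b-1\}$ predicts positive when $\kappa<\theta$.

For an interval $I$, let $c(I)$ count the examples with key in $I$, let $a(I)$ count the positives among them, and put $N(I)=(a(I),c(I))$. Write $a(\theta)=a([0,\theta))$ and $c(\theta)=c([0,\theta))$. Then
$$F(\theta)=\frac{2a(\theta)}{P+c(\theta)},\qquad F_*=\max_\theta F(\theta).$$
The *gap* of $\theta$ is $F_*-F(\theta)$.

The data set is arbitrary and arrives in uniformly random order. Our algorithms know $n$ and $b$, but not $P$. A *word* has $b+\lceil\log_2n\rceil$ bits, $\|\cdot\|$ is the maximum norm, and $O(\cdot)$ hides only absolute constants. For a failure probability $\delta\in(0,1)$, set
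$$L=\lceil\ln(4^{b+1}n^2/\delta)\rceil\ge\max\{b,\ \log_2n+2\}.$$
We assume $L\le n$, since otherwise our upper bounds are trivial.

A *window* $W$ consists of consecutive stream positions. Let $N_W(I)=(a_W(I),c_W(I))$ be the counts within $W$, multiplied by $n/|W|$, and put $\rho_W=Ln/|W|$. The *first half* is the window of the first $\lceil n/2\rceil$ positions, and the *second half* is the rest.

**Definition 1.** The stream is *regular* if, for every window $W$, every interval $I$ and $x\in\{a,c\}$,
$$|x_W(I)-x(I)|\le\sqrt{2\rho_W\,x(I)}+\rho_W. \tag{1}$$

**Lemma 1.** *The stream is regular with probability at least $1-\delta$.*

Regularity covers all windows and intervals at once, so the algorithms may choose them adaptively.

## 4 Low-Memory Threshold Learning Algorithms

We first build a procedure that passes through the thresholds in increasing order and reports their approximate counts. Fix an integer accuracy $\Delta\ge1$. Each of the following two subroutines starts a new window $W$ at the current stream position.

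- **Measure$(I)$** reads until $32\rho_W(c_W(I)+\Delta)\le\Delta^2$. It returns a nearest integer vector to $N_W(I)/\Delta$.
- **Heavy$(I)$** reads $\lceil32Ln/\Delta\rceil$ examples. It returns true if $c_W(I)\ge\Delta$.

Every prefix $[0,\theta)$ is a disjoint union of at most $b$ dyadic intervals. A depth-first search can therefore keep an estimate of the prefix in a register $R$. It adds a measurement when it enters a right child and subtracts that measurement when it leaves.

The subtraction is the difficulty. Storing all pending measurements takes $b$ counters. Subtracting fresh measurements instead lets errors accumulate over the whole tree. We store each measurement **modulo 5** and measure again on the way back. The residue and the new measurement together determine the old measurement exactly.

---
**Algorithm 1** Scan$(J,\Delta)$, for an interval $J$ of keys

Set $R=(0,0)$ and call Visit$([0,2^b))$. For a dyadic interval $v=[l,r)$ with left and right halves $v_0,v_1$, Visit$(v)$ does the following.

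1. Report $(l,\Delta R)$.
2. If $r=l+1$, or else if Heavy$(v\cap J)$ is false, return.
3. Call Visit$(v_0)$.
4. Let $z=$ Measure$(v_0\cap J)$. Add $z$ to $R$, push $z\bmod5$, and discard $z$.
5. Call Visit$(v_1)$.
6. Let $z'=$ Measure$(v_0\cap J)$ and pop the residue. Subtract from $R$ the unique integer vector with that residue within distance $2$ of $z'$.

---

Reports are processed as they appear and are not stored by Scan.

**Lemma 2.** *Let $\Delta\le Ln$. Scan uses $O(1)$ words and $O(1)$ word operations per example. On a regular stream:*

*(i) Every report $(l,\widehat N)$ satisfies $\widehat N\ge0$ and $\|\widehat N-N(J\cap[0,l))\|\le b\Delta$.*

*(ii) Fix $\theta$ and put $D=c(J\cap[0,\theta))$. If Scan may read $600\,bLn(D+\Delta)/\Delta^2$ examples, it makes a report with $l\le\theta$ and $c(J\cap[l,\theta))\le3\Delta$.*

On imbalanced data, thresholds with few predicted positives need accurate counts, while the others tolerate coarse counts. Algorithm 2 tries every accuracy and compares the reports pessimistically.

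---
**Algorithm 2** Constant-memory threshold learning

1. Compute $\widehat P=a_W(\mathcal U)$, where $W$ is the first half.
2. For each power of two $1\le\Delta\le2n$, run Scan$(\mathcal U,\Delta)$ on the next $\lfloor n/(2L)\rfloor$ examples, stopping it when they run out.
3. Give each report $(l,\hat a,\hat c)$ the value $V=2(\hat a-b\Delta)/(\widehat P+\hat c+b\Delta)$. Keep the report of largest value and return its $l$.

---

There are at most $L$ scans, so they fit in the second half.

With more memory, we cut the keys into cells, count each cell exactly, and scan all cells in parallel. Sampling error then enters only within a cell.

---
**Algorithm 3** Threshold learning with an integer parameter $K\ge64L$

1. Call an example in the first half a *record* if fewer than $K$ earlier examples have a key at most its own. The keys of records are *pivots*. Abort if there are more than $5KL$ pivots.
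2. Let the pivots be $p_1<\dots<p_q$, and put $p_0=-1$ and $p_{q+1}=2^b-1$. The *cells* are the open intervals $J_i=(p_i,p_{i+1})$. Throughout the stream, keep exact label counts for every pivot and cell.
3. Put $a_i=a([0,p_i])$, $d_i=P+c([0,p_i])$ and $g_i=c(J_i)$. Let $\hat a_i,\hat d_i,\hat g_i$ be their rescaled first-half estimates. Set $\Delta_i=\lceil3600\sqrt{bL(\hat g_i+bL)}\rceil$.
4. On the second half, run all Scan$(J_i,\Delta_i)$ in parallel. For each $i$, keep the report $(l,u,w)$ that maximizes $\hat\psi_i(u,w)=2(\hat a_i+u)/(\hat d_i+w)$.
5. Choose the kept report that maximizes $\psi_i(u,w)=2(a_i+u)/(d_i+w)$. Return its $l$, clipped to $[p_i+1,p_{i+1}]$.

---

**Lemma 3.** *The exact counts in Step 2 can be maintained in $O(KL)$ words. On a regular stream, Algorithm 3 does not abort, and $g_i\le\max\{8L,\,64Ld_i/K\}$ for every $i$.*

## 5 Convergence and Optimality Results

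All proofs are in the supplement. We begin with the two upper bounds.

**Theorem 1 (Constant Memory).** *Algorithm 2 uses $O(1)$ words. For every data set, with probability at least $1-\delta$, its output satisfies*
$$F_*-F(\hat\theta)=O\!\left(\frac{b^{3/2}L}{\sqrt P}\right).$$

**Theorem 2 (Larger Memory).** *Algorithm 3 uses $O(KL)$ words. For every data set, with probability at least $1-\delta$, its output satisfies*
$$F_*-F(\hat\theta)=O\!\left(\frac{b^{3/2}L}{\sqrt{KP}}+\frac{b^2L}{P}\right).$$

In the lower bound, an $S$-bit algorithm has at most $2^S$ states between examples. It may know $P$, and it has free access to the time index and to a random string.

**Theorem 3 (Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. Let $P$ be even, $n\ge2P$, $2^b\ge P$ and $1\le S\le c_0P/\ln^4P$. For every one-pass $S$-bit algorithm, there is a data set with these parameters on which, with probability at least $1/2$,*
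$$F_*-F(\hat\theta)\ge\frac{c_0}{\sqrt{SP}}.$$

Let $\mathcal E(S)$ be the smallest gap that an $S$-bit algorithm can guarantee, with probability $2/3$, on every data set with parameters $n,P,b$.

**Corollary 4 (Optimal Trade-off).** *For an absolute constant $C_0$, if $S\ge C_0(b+\log n)$ and the conditions of Theorem 3 hold, then*
$$\frac{c_0}{\sqrt{SP}}\le\mathcal E(S)\le\frac{C_0(b+\log n)^4}{\sqrt{SP}}.$$

**Remark:** Within this range, a gap of $\epsilon$ takes $\widetilde\Theta(1+1/(P\epsilon^2))$ bits. At a fixed accuracy, more positive examples reduce the memory required.

Now let the examples be i.i.d. with $\pi=\Pr(y=1)>0$, and define
$$F^{\rm pop}(\theta)=\frac{2\Pr(y=1,\kappa<\theta)}{\pi+\Pr(\kappa<\theta)}.$$

**Theorem 5 (Population F-measure).** *For every distribution, with probability at least $1-2\delta$, the population gap $\max_\theta F^{\rm pop}(\theta)-F^{\rm pop}(\hat\theta)$ is*

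- *$O(b^{3/2}L/\sqrt{n\pi})$ for Algorithm 2;*
- *$O(\sqrt{\ln(2/\delta)/(n\pi)})$ for Algorithm 3 with $K=64b^3L^2$, provided $n\pi\ge b^4L^2$.*

*For $b\ge2$ and $1/n\le\pi\le1/4$, every algorithm, whatever its memory, has population gap $\Omega(1/\sqrt{n\pi})$ with probability at least $1/3$ on some distribution.*

**Remark:** One can train a $d$-parameter model by stochastic gradient descent on half of an i.i.d. stream, freeze it, and run Algorithm 2 on the other half. This keeps the $O(d)$ memory of FOFO. The threshold is nearly the best for the model actually learned, whether or not that model approximates $\eta$.

**Extension to Other Metrics.** The same scan finds decision-stump splits and estimates the two-sample Kolmogorov–Smirnov statistic. Details are in the supplement.

## 6 Conclusions

Learning the F-measure threshold in constant memory does not require a calibrated score. On shuffled data, the optimal gap with $S$ bits is $\widetilde\Theta(1/\sqrt{SP})$. Our guarantees concern the final threshold for a fixed score. We have not optimized the constants or run experiments, and the exact polylogarithmic factor remains open.

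---

# Supplementary Material

## 1 Extension to Other Metrics

Run one Scan$(\mathcal U,\Delta)$ on the whole stream with $\Delta=\lceil35\sqrt{bLn}\rceil$, assuming $\Delta\le n$. The budget in Lemma 2(ii) is then at most $n$ for every $\theta$. On a regular stream, the reported counts are therefore within Hausdorff distance $(b+3)\Delta=\widetilde O(\sqrt n)$ of the curve $\{(a(\theta),c(\theta))\}$, and each report is that close to the counts of its own threshold.

Keeping the best report thus optimizes any Lipschitz function of the counts in $O(1)$ words. Maximizing $2a-c$ gives a split within $\widetilde O(\sqrt n)$ mistakes of the best one. If the labels mark two samples of size $n/2$, maximizing $2|2a-c|/n$ estimates their Kolmogorov–Smirnov statistic within $\widetilde O(1/\sqrt n)$. For $b$-bit data, this addresses the two-sample problem raised in [12], up to polylogarithmic factors in the sample size.

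## 2 Missing Proofs

We use two elementary facts. Since $\sqrt{2\rho x}\le x/2+\rho$, inequality (1) gives
$$\tfrac12c(I)-2\rho_W\le c_W(I)\le\tfrac32c(I)+2\rho_W. \tag{2}$$
Also, if $0\le a\le d$, $d>0$ and $\max\{|a'-a|,|d'-d|\}\le e\le d/2$, then
$$|a'/d'-a/d|\le 2e/d'\le4e/d. \tag{3}$$

### 2.1 Proof of Lemma 1

A fixed window is a sample without replacement. By [19, Theorem 4], the moment generating function of a count in it is at most that of the binomial with the same mean $\mu$. Bernstein's inequality therefore bounds its deviation by $\sqrt{2\mu L}+L$, except with probability $2e^{-L}$. Multiplying by $n/|W|$ gives (1). There are at most $n^2$ windows, $4^b$ intervals and two counts, and $4^{b+1}n^2e^{-L}\le\delta$. ∎

### 2.2 Proof of Lemma 2

**Resources.** The current node takes $O(b)$ bits. It determines its parent and the step at which the parent resumes, so no call stack is needed. The residue stack takes at most $6b$ bits. There are $O(1)$ other integers, all polynomially bounded in $n$ even on an irregular stream. Only $O(1)$ steps occur between consecutive reads.

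**Subroutines.** Put $\tau=Ln/\Delta^2$, so that $\tau\Delta\ge1$. When Measure$(I)$ stops, $\rho_W\le\Delta/32$, and (2) gives $c(I)\le2(c_W(I)+\Delta)$. By (1),
$$\|N_W(I)-N(I)\|\le\Delta/\sqrt8+\Delta/32<\Delta/2.$$
After rounding, its output satisfies
$$\|z-N(I)/\Delta\|\le1. \tag{4}$$
Once $64\rho_W(c(I)+\Delta)\le\Delta^2$, (2) gives $c_W(I)+\Delta\le2(c(I)+\Delta)$, so the stopping condition holds. Hence Measure reads at most $65\tau(c(I)+\Delta)$ examples.

Heavy reads at most $33\tau\Delta$ examples and has $\rho_W\le\Delta/32$. By (2), the answer true implies $c(I)\ge\Delta/2$, and the answer false implies $c(I)\le3\Delta$.

**Part (i).** By (4), the measurements in Steps 4 and 6 differ by at most $2$. Step 6 therefore subtracts exactly what Step 4 added. By induction, every completed visit restores $R$. On entry to $[l,r)$, the register is thus a sum of at most $b$ measurements of sets that partition $J\cap[0,l)$. Each is nonnegative and satisfies (4), which proves (i).

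**Part (ii).** Call a node *expanded* if its visit passes Step 2. Follow the search until it returns from an unexpanded node $[l,r)$ containing $\theta$. Either $l=\theta$ or Heavy was false at this node, so its report is as required.

Until that moment, every visited node contains $\theta$ or lies in $[0,\theta)$, and every measured set lies in $[0,\theta)$. Nodes of equal depth are disjoint, and an expanded node contains at least $\Delta/2$ examples of $J$. So each of the depths $0,\dots,b-1$ has at most $1+2D/\Delta$ expanded nodes.

The calls to Measure therefore read at most
$$b\cdot2\cdot65\tau\bigl(D+\Delta(1+2D/\Delta)\bigr)=130\,b\tau(3D+\Delta)$$
examples. There are at most $1+2b(1+2D/\Delta)$ calls to Heavy, and they read at most $99\,b\tau(2D+\Delta)$ examples. The total is less than $600\,b\tau(D+\Delta)$. The same bounds cover a call still in progress, so the budget cannot run out earlier. ∎

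### 2.3 Proof of Lemma 3

**Exact counts.** Suppose that a record creates a new pivot $p$. Fewer than $K$ earlier examples have key at most $p$, so each of them was itself a record. All earlier examples in the cell being split therefore have keys above $p$. Its counters pass to the upper part, and the lower part starts at zero.

**Number of pivots.** For $m\ge K$, let $\kappa$ be the $K$-th smallest key among the first $m$ examples, counted with multiplicity. Every later record lies in $I=[0,\kappa)$. Fewer than $K$ of the first $m$ examples lie in $I$, so (2) gives $mc(I)/n\le2K+4L$. By (2) again, any window of length at most $m$ contains at most $3K+8L\le4K$ examples in $I$. Taking $m=K,2K,4K,\dots$ bounds the number of records by $K+4K\log_2n\le5KL$.

**Cell sizes.** Assume $g_i>0$ and put $D=c([0,p_{i+1}))\le d_i+g_i$. Let $W$ consist of the first
$$m=\min\{\lceil n/2\rceil,\lfloor nK/(4D)\rfloor\}\ge\min\{n/2,\ nK/(8D)\}$$
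positions. By (2), at most $3K/8+2L\le K$ examples in $W$ have keys below $p_{i+1}$. All of these are records, so $c_W(J_i)=0$. Now (2) yields
$$g_i\le4Ln/m\le\max\{8L,\ 32L(d_i+g_i)/K\}.$$
The claim follows because $32L/K\le1/2$. ∎

### 2.4 Proof of Theorem 1

The memory bound follows from Lemma 2. Assume that the stream is regular. We may assume that $P/(b^3L^2)$ exceeds a large constant, since the gap is always at most $1$. By (1), $|\widehat P-P|\le4\sqrt{LP}$. Lemma 2(i) and (3) show that every report has
$$V\le\frac{2a(l)}{\widehat P+c(l)}\le F(l)+O(\sqrt{L/P}). \tag{5}$$

Let $\theta_*$ be optimal and put $d=P+c(\theta_*)\le2n$. Take the power of two $\Delta$ with $70L\sqrt{bd}\le\Delta<140L\sqrt{bd}$. Then $\Delta\le d$, so the algorithm tries it. Moreover,
$$\frac{600\,bLn(c(\theta_*)+\Delta)}{\Delta^2}\le\frac{1200\,n}{4900\,L}\le\Big\lfloor\frac n{2L}\Big\rfloor.$$
By Lemma 2, this scan reports counts within $(b+3)\Delta$ of $(a(\theta_*),c(\theta_*))$. Apply (3) with $e=(2b+3)\Delta+4\sqrt{LP}=O(b^{3/2}L\sqrt d)$, which is at most $d/2$. It shows that this report has
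$$V\ge F_*-O(b^{3/2}L/\sqrt d).$$
The returned report has at least this value. Combining this with (5) and $d\ge P$ proves the theorem. ∎

### 2.5 Proof of Theorem 2

There are $O(KL)$ cells, each using $O(1)$ words. Assume that the stream is regular, and put
$$\epsilon=\frac{b^{3/2}L}{\sqrt{KP}}+\frac{b^2L}P.$$
We may assume that $\epsilon$ is below a small constant. Lemma 3 then gives $g_i\le d_i$.

**Accuracy of the scans.** By (2), $g_i\le2\hat g_i+8L$ and $\hat g_i\le\frac32g_i+4L$. Hence $\Delta_i=\Theta(\sqrt{bL(g_i+bL)})$. Put $e_i=b\Delta_i$. Lemma 3 and $d_i\ge P$ give
$$e_i/d_i=O(\epsilon).$$
In particular $\Delta_i\le Ln$. We also have $\Delta_i\ge3600\,bL$ and $\Delta_i^2\ge3600\,bLg_i$, so
$$600\,bLn(g_i+\Delta_i)/\Delta_i^2\le n/3\le\lfloor n/2\rfloor.$$
Thus Lemma 2(ii) applies in every cell to every threshold.

For $\theta\in[p_i+1,p_{i+1}]$ we have $F(\theta)=\psi_i(N(J_i\cap[0,\theta)))$, and these ranges cover all thresholds. Clipping $l$ does not change $J_i\cap[0,l)$. Lemma 2 and (3) therefore give two facts:

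- (a) Every report satisfies $|\psi_i(u,w)-F(l)|=O(\epsilon)$, where $l$ is clipped.
- (b) Some report in some cell satisfies $\psi_i(u,w)\ge F_*-O(\epsilon)$.

**Selection within a cell.** The difference $\hat\psi_i-\psi_i$ may be much larger than $\epsilon$, but we show that it is nearly constant on the cell. We drop the index $i$. By (1), $|\hat a-a|$ and $|\hat d-d|$ are at most $8\sqrt{Ld}\le d/2$. All reported pairs lie in the square $[0,g+e]^2$, and $g+e\le2d$. The partial derivatives of $\hat\psi-\psi$ are
$$\frac2{\hat d+w}-\frac2{d+w}\qquad\text{and}\qquad\frac{2(a+u)}{(d+w)^2}-\frac{2(\hat a+u)}{(\hat d+w)^2}.$$
On the square, both are $O(\sqrt{Ld}/d^2)$ in absolute value. So $\hat\psi-\psi$ varies there by at most
$$O\!\left(\frac{(g+e)\sqrt L}{d^{3/2}}\right)=O\!\left(\frac{\sqrt{gL}+e}{d}\right)=O(\epsilon),$$
where we used $g\le d$, $L\le d$ and $\sqrt{gL}\le e$.

The report kept in each cell thus maximizes $\psi_i$ over that cell's reports up to $O(\epsilon)$. By (b), the final choice has $\psi_i\ge F_*-O(\epsilon)$. Fact (a) completes the proof. ∎

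### 2.6 Proof of Theorem 3

We construct an almost flat F-measure curve with one hidden peak. Set
$$\ell=\lceil\ln P\rceil,\quad T=\Big\lfloor\tfrac14\sqrt{P/S}\Big\rfloor,\quad k=T\ell,\quad M=\Big\lfloor\frac P{2k}\Big\rfloor,\quad h=36\ell,\quad\gamma=\frac1{2h}.$$
For small enough $c_0$, the quantities $P$, $M$ and $T/\ell^2$ exceed any prescribed constant. In particular $M\ge P/(4k)$ and $T\ge\frac18\sqrt{P/S}$.

**Step 1: the data sets.** Put $P/2$ positives at key $0$. Form $M$ blocks, each with $k$ positives and $2k$ negatives. Give every example in a block a sign $u\in\{\pm1\}$. In block $j$, the positives with $u=+1$ and the negatives with $u=-1$ receive key $2j-1$. The rest of the block receives key $2j$.

There remain $r=P/2-Mk$ positives and $n-P-2Mk\ge2r$ negatives. Give them key $2M+1$, which lies in $\mathcal U$ because $2^b\ge P$.

Under the law $\mathbb P_0$, the signs are independent and uniform. Under $\mathbb P_j$, for $1\le j\le M$, they are independent with mean $\gamma$ in block $j$ and mean $0$ elsewhere. Under every law, the order of the examples is uniform and independent of the signs.

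**Step 2: the algorithm must find the biased block.** We have
$$F(\theta)-\frac23=\frac{2\,(3a(\theta)-c(\theta)-P)}{3\,(P+c(\theta))}.$$
Key $0$ contributes $P$ to $3a-c$, a complete block contributes $0$, and the last key contributes at most $0$. So $F(\theta)\le2/3$ unless $\theta=2i$ for some $1\le i\le M$. For such a threshold, $P+c(\theta)\in[3P/2,3P]$ and
$$3a(\theta)-c(\theta)-P=B_i:=\sum_{\text{positives of block }i}u+\frac12\sum_{\text{negatives of block }i}u.$$

Put $t=T/180$. Under $\mathbb P_j$, the mean of $B_j$ is $2\gamma k=5t$, and the other $B_i$ have mean zero. By Hoeffding's inequality, all $B_i$ are within $t$ of their means except with probability
$$2Me^{-t^2/(3k)}=2Me^{-T/(97200\,\ell)}\le0.01.$$
On that event, $F(2j)\ge\frac23+\frac{8t}{9P}$, while every other threshold has $F\le\frac23+\frac{4t}{9P}$. Hence every $\hat\theta\ne2j$ has gap at least
$$\frac{4t}{9P}=\frac T{405P}\ge\frac1{3240\sqrt{SP}}. \tag{6}$$

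**Step 3: the shuffle spreads out each block.** Divide the stream into $T$ consecutive segments, each of length at most $2n/T$. The number of examples from one block in one segment is hypergeometric with mean at most $6\ell$. By the Chernoff bound, it exceeds $h$ with probability at most $(e/6)^h\le2^{-h}$. Since $MT\le P$, all these numbers are at most $h$ except with probability $0.01$.

Fix such an order, and fix the algorithm's random string. Let $Z_s$ be the state after segment $s$, with $Z_0$ the initial state. Under every law, $(Z_s)$ is a Markov chain, because different segments contain independent signs.

**Step 4: one segment reveals little about a typical block.** Fix $s$ and a value of $Z_{s-1}$. Then $Z=Z_s$ is a function of $(X_1,\dots,X_M)$, where $X_j$ lists the at most $h$ signs of block $j$ in this segment. Let $Q_j$ be the law of $Z$ under $\mathbb P_j$.

The likelihood ratio of the segment's signs under $\mathbb P_j$ against $\mathbb P_0$ is
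$$\Lambda_j=\prod_{u\in X_j}(1+\gamma u)\in[1/2,2].$$
Flipping one sign changes $\Lambda_j$ by at most $2/h$. The bounded-differences inequality [20, Theorem 6.2 and its proof] gives
$$\ln\mathbb E_0e^{\lambda(\Lambda_j-1)}\le\frac{\lambda^2}{8}\,h\,(2/h)^2=\frac{\lambda^2}{2h}\qquad\text{for all }\lambda\in\mathbb R.$$
For any law $\nu$ of $X_j$, the variational formula for relative entropy then gives $\lambda(\mathbb E_\nu\Lambda_j-1)-\lambda^2/(2h)\le\mathrm{KL}(\nu\|\mathrm{uniform})$. Optimizing over $\lambda$ yields
$$(\mathbb E_\nu\Lambda_j-1)^2\le\frac2h\,\mathrm{KL}(\nu\|\mathrm{uniform}). \tag{7}$$

The density of $Q_j$ with respect to $Q_0$ is $f_j=\mathbb E_0[\Lambda_j\mid Z]$. It has mean one and is at least $1/2$. For $f\ge1/2$ we have $-\ln f\le(1-f)+(1-f)^2$. Applying (7) to the conditional law of $X_j$ given $Z$, we obtain
$$\mathrm{KL}(Q_0\|Q_j)\le\mathbb E_0(f_j-1)^2\le\frac2h\,I_0(X_j;Z),$$
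where $I_0$ is mutual information under $\mathbb P_0$. The $X_j$ are independent, so $\sum_jI_0(X_j;Z)\le H(Z)\le S$. Therefore $\sum_j\mathrm{KL}(Q_0\|Q_j)\le2S/h$.

**Step 5: summing over segments.** Let $\mathbb P_j^Z$ be the law of $(Z_1,\dots,Z_T)$. The chain rule for $\mathrm{KL}(\mathbb P_0^Z\|\mathbb P_j^Z)$ averages over $Z_{s-1}$ under $\mathbb P_0$, which is the same law for every $j$. Thus
$$\frac1M\sum_j\mathrm{KL}(\mathbb P_0^Z\|\mathbb P_j^Z)\le\frac{2TS}{hM}\le\frac{2T^2S}{9P}\le\frac1{72}.$$
The output is a function of $Z_T$, and $\sum_j\mathbb P_0(\hat\theta=2j)\le1$. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_j\mathbb P_j(\hat\theta=2j)\le\frac1M+\frac1{12}.$$
For a uniformly random $j$, the gap is therefore at least (6) with probability at least $1-1/M-1/12-0.02\ge1/2$. By averaging, some fixed $j$ and fixed signs have the same property, with the probability taken over the order and the random string. They define the required data set. ∎

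### 2.7 Proof of Corollary 4

The lower bound is Theorem 3. For the upper bound take $\delta=1/3$, so that $L=\Theta(b+\log n)$ and a word has $\Theta(L)$ bits. Let $C$ be a large constant.

If $S\le CL^3$, Theorem 1 gives a gap of $O(L^{5/2}/\sqrt P)=O(L^4/\sqrt{SP})$.

Otherwise, Algorithm 3 fits in $S$ bits with some $K=\Theta(S/L^2)$ satisfying $K\ge64L$. Its gap is $O(L^{7/2}/\sqrt{SP}+L^3/P)$, which is $O(L^4/\sqrt{SP})$ because $S\le P$. ∎

### 2.8 Proof of Theorem 5

**Upper bounds.** Conditionally on its multiset of examples, an i.i.d. stream is uniformly shuffled, so Theorems 1 and 2 apply. It remains to compare $F$ with $F^{\rm pop}$. Put $t=\ln(14/\delta)$. We may assume that $t/(n\pi)$ is below a small constant.

Let $G(x)$ count how many of $n$ independent uniform points in $[0,1]$ are at most $x$. For $q\in(0,1]$ and $s\ge1$, with probability at least $1-4e^{-s}$,
$$\sup_{x\le q}|G(x)-nx|=O(\sqrt{nqs}+s).$$
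Indeed, Bernstein's inequality gives this bound at $x=q$, except with probability $2e^{-s}$. Given $G(q)$, the points below $q$ are uniform on $[0,q]$. The Dvoretzky–Kiefer–Wolfowitz inequality [21] then bounds $\sup_{x\le q}|G(x)-G(q)x/q|$ by $\sqrt{G(q)s/2}$, except with probability $2e^{-s}$.

Apply this with $q=\min\{1,2^i\pi\}$ and $s=t+i$, for $0\le i\le\lceil\log_2(1/\pi)\rceil$. With probability at least $1-7e^{-t}$,
$$|G(x)-nx|=O\big(\sqrt{t/(n\pi)}\big)\,(n\pi+nx)\qquad\text{for all }x\in[0,1].$$
By the quantile transform, this bound applies to the counts of any finite nested family of events. Use it for the families $\{\kappa<\theta\}$ and $\{y=1,\kappa<\theta\}$, the second of which includes $\{y=1\}$. By (3), with probability at least $1-\delta$,
$$P\ge n\pi/2\qquad\text{and}\qquad\max_\theta|F(\theta)-F^{\rm pop}(\theta)|=O\big(\sqrt{t/(n\pi)}\big).$$
Adding twice this deviation to the bounds of Theorems 1 and 2 proves both upper bounds.

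**Lower bound.** For $0<\xi\le1/2$, consider two distributions on three keys.

- Key $0$ has positive mass $\pi/2$.
- Key $1$ has positive mass $\pi/2$ and negative mass $(1\pm\xi)\pi$.
- Key $2$ has the remaining negative mass, which is at least $3/8$.

Then $F^{\rm pop}(1)=2/3$ and $F^{\rm pop}(2)=2/(3\pm\xi)$, and every other threshold has value at most $2/5$. The two distributions have different optimal thresholds, and any other choice costs $\Omega(\xi)$. The divergence between their $n$-fold products is $O(n\pi\xi^2)$. Take $\xi$ to be a small constant times $1/\sqrt{n\pi}$. By Pinsker's inequality their total variation distance is at most $1/3$, so every algorithm misses the optimal threshold with probability at least $1/3$ under one of them. ∎
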